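# On the Limits of Approximate Forgetting in CTL: Necessary Conditions on Random Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Forgetting removes atoms from a Computation Tree Logic (CTL) specification while keeping its consequences on the other atoms. Without a bound on the number of states, the result need not be expressible in CTL. One may then settle for a necessary condition that is accurate on most systems. We show that this can fail completely.

For every $k$, and every $c>1$ with $1/c$ dyadic, we construct a specification with the following behaviour on random Kripke structures of mean out-degree $c$, started in the giant component. As the number of states grows, the result of forgetting holds with probability tending to 0. Yet every fixed necessary condition in the $k$-variable μ-calculus holds with probability tending to 1. This covers CTL, CTL\*, PDL, game logic, and their extensions by finitely many μ-definable connectives. For binary computation trees labelled by fair coins, we prove an all-or-nothing law: a compositional fragment of the μ-calculus either has necessary conditions of error 0 for all specifications, or has only ones of error 1 for some specification. CTL, CTL\* and PDL are of the second kind.

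## 1 Introduction

A CTL specification often mentions atoms that are internal to a design or no longer of interest. Forgetting them should leave exactly what the specification says about the other atoms. Feng et al. (2020) define this operation through bisimulation and use it to compute strongest necessary conditions (SNC) and weakest sufficient conditions (WSC). They bound the number of states, and their algorithm enumerates all structures within the bound. Because of its cost, they propose looking for approximations with provable accuracy. The following example shows why this seems promising.

**Example 1 (Screening Designs).** A plant alternates between two internal modes, recorded by an atom $x$. It must run an inspection $i$ in the first mode:
$$x\wedge \mathsf{AG}(x\to i\wedge \mathsf{AX}\neg x)\wedge \mathsf{AG}(\neg x\to \mathsf{AX}x).$$
Forgetting $x$ leaves "$i$ holds at every even step", which CTL cannot express (cf. Wolper 1983). Still, "$i$ holds at the first $n$ even steps" is a necessary condition in CTL. It never rejects a correct design, and it rejects any given incorrect design once $n$ is large enough.

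We take soundness to be essential: an approximate SNC must still be a necessary condition, and an approximate WSC must still be sufficient. The error of a necessary condition is the probability that it accepts a system which the exact result rejects. The question is whether some formula has small error however large the system is. We obtain three results.

1. **On sparse random Kripke structures there is no such guarantee** (Theorem 2). For each mean degree in a dense set, there is a specification all of whose necessary conditions have error tending to 1 in the giant component. This holds for any language with a bounded number of fixed-point variables, so no finite set of μ-definable connectives repairs it.

2. **The variable hierarchy of the μ-calculus does not collapse on finite trees** (Theorem 1). This is the main ingredient of the first result.

3. **On random binary computation trees there is no middle ground** (Theorem 4). If a compositional fragment achieves error below 1 for every specification, then it achieves error 0 for every specification. CTL, CTL\* and PDL do not.

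The common method is to make the result of forgetting describe a percolation process exactly at its critical point. A sound formula that cannot distinguish some closed site from an open one must treat it as open. However rare such sites are, they make the process supercritical.

Section 2 discusses related work and Section 3 fixes notation. Section 4 treats finite structures, and Section 5 draws the consequences for SNC and WSC. Section 6 treats computation trees. Proofs not given in the text are in the appendix.

## 2 Related Work

Forgetting goes back to Lin and Reiter (1994), and Lin (2001) connected it with SNC and WSC. Feng et al. (2020) carried these notions to bounded CTL, and Feng et al. (2022) developed a resolution-based approach. Failures of interpolation in temporal logics are classical (Maksimova 1991), whereas the μ-calculus is closed under forgetting (D'Agostino and Hollenberg 2000). These results concern exact expressibility. As Example 1 shows, an inexpressible result may still be easy to approximate.

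Sound approximation in a weaker language is the theme of Selman and Kautz (1996). Doherty and Szałas (2024) measure the inferential strength lost by forgetting in classical logic. The notion closest to ours is that of Sin'ya (2021), who approximates word languages from inside and outside with respect to density. Lopuhaä-Zwakenberg (2026) studies 0-1 laws on random transition systems. We use the theorem of Niwiński, Parys and Skrzypczak (2023) that regular tree languages have algebraic probabilities.

Berwanger, Grädel and Lenzi (2007) proved that the variable hierarchy is strict. Their witnesses describe the simulation of strongly connected graphs, and so depend on infinite behaviour. We need witnesses among finite trees, because these occur with positive density in a sparse random graph. We borrow their idea of adding decoy successors, and combine it with a random construction and Sperner's theorem.

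Two auxiliary arguments in Section 6 also have precedents. Lemma 4 uses Bernstein polynomials in the manner of Mossel and Peres (2005). Proposition 1 is a layer-by-layer argument of the kind used by Bojańczyk, Straubing and Walukiewicz (2012).

## 3 Notation and Preliminaries

We fix a countably infinite set of atoms and write $[n]=\{1,\dots,n\}$. A number is *dyadic* if it is an integer divided by a power of 2.

### 3.1 Kripke Structures and Forgetting

Every state of a Kripke structure has a successor. We place no bound on the number of states. Two pointed structures are *$V$-bisimilar* if they are related by a bisimulation that respects all atoms outside $V$.

**Definition 1 (Forgetting).** A *specification* is a pair $(\varphi,V)$ of a CTL formula and a finite set of atoms. Its *result of forgetting* $F(\varphi,V)$ is the class of pointed structures that are $V$-bisimilar to a model of $\varphi$. A *necessary condition* (NC) of $(\varphi,V)$ is a μ-calculus formula $\psi$ without atoms from $V$ such that $\varphi\models\psi$.

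Every member of $F(\varphi,V)$ satisfies every NC. The class $F(\varphi,V)$ is definable in the μ-calculus (D'Agostino and Hollenberg 2000).

### 3.2 Fragments of the μ-Calculus

Formulas are in negation normal form. Let $L_k$ be the set of closed formulas using at most $k$ names for fixed-point variables, where names may be reused. It is closed under Boolean operations and under substitution for atoms. CTL, CTL\*, PDL and game logic translate into $L_2$ (see Berwanger, Grädel and Lenzi 2007). Hence their extensions by finitely many μ-definable connectives translate into some $L_k$.

We use the standard evaluation game. A position is a state together with an *occurrence*, that is, a node of the syntax tree. Play moves from an occurrence to an immediate suboccurrence, or from a variable to its binder. The winner of an infinite play depends only on the tail of its sequence of occurrences.

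An occurrence *holds* at a state if the verifier wins from that position. Equivalently, the closed formula obtained by substituting binders for its free variables is true there. These closed formulas form the finite set $\mathrm{cl}(\psi)$. If $\psi\in L_k$, then $\mathrm{cl}(\psi)\subseteq L_k$.

A finite set $\Gamma$ of formulas is *stable* if the following operation never changes the truth value of a member of $\Gamma$ at any state. Take a set $U$ of states that is closed under successors. Redirect any number of transitions $s\to t$, with $s\notin U$ and $t\in U$, to states $t'\in U$ that agree with $t$ on $\Gamma$. To redirect into a new structure, we first add it as a disjoint part of $U$.

**Lemma 1 (Replacement).** *The set $\mathrm{cl}(\psi)$ is stable.*

### 3.3 Random Kripke Structures

The random structure $K(m,c)$ has state set $[m]$. Each ordered pair of distinct states is a transition with probability $c/m$. Each atom holds at each state with probability $1/2$. All these choices are independent. Finally, every state without a successor receives a self-loop.

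We write *w.h.p.* for "with probability tending to 1 as $m\to\infty$". For $c>1$, w.h.p. there is one strongly connected component of linear size, the *giant component*, and all others have size $o(m)$ (Karp 1990).

## 4 Approximate Forgetting in CTL

Fix $k\ge1$ and put $N=2^{2k+11}$. We first find a property of finite trees that $L_k$ cannot evaluate. We then build it into a specification.

### 4.1 Data Trees

Using finitely many atoms, we give each state $s$ a *tag* in $[N]$ and a *key* $y_s:[N]\to2^{[N]}$. A *data tree* is a finite tree labelled in this way. Its leaves, and only its leaves, satisfy an atom $z$ and have self-loops. All other atoms have fixed constant values, which may be chosen arbitrarily.

**Definition 2 (Value).** A leaf has value $\emptyset$. An inner node $s$ has value
$$\mathrm{val}(s)=\{i\in[N] : \text{some child } t \text{ of } s \text{ has tag } i \text{ and } \mathrm{val}(t)=y_s(i)\}.$$
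The tag and value of a tree are those of its root.

Intuitively, a child does not know its parent's key, so its entire value matters. A child with the wrong value has no effect and can serve as a decoy.

**Example 2.** A root with key $y(1)=\emptyset$ and one leaf child of tag 1 has value $\{1\}$. Adding any number of children with tag 1 and nonempty values leaves this value unchanged.

The next lemma says that when deleting children makes a formula false, some diamond is responsible.

**Lemma 2.** *Let the data tree $t'$ arise from $t$ by deleting some, but not all, children of the root. Suppose an occurrence $e$ holds at $t$ and fails at $t'$. Then some sequence of game moves leads from $e$ to an occurrence $\Diamond\chi$, and every occurrence in the sequence holds at $t$ and fails at $t'$.*

**Theorem 1 (Finite Trees).** *For every $\psi\in L_k$ there are data trees $t,t'$ that agree on $\mathrm{cl}(\psi)$ and satisfy $\mathrm{val}(t)\neq\emptyset=\mathrm{val}(t')$.*

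*Proof.* Let $\Psi\in L_k$ be the disjunction of all complete Boolean combinations of members of $\mathrm{cl}(\psi)$. Say that an occurrence of $\Psi$ *certifies* a data tree if it holds there, but fails at every data tree with the same tag and a different value. We construct a tree that no occurrence certifies.

For $j\in[N]$ and $Y\subseteq[N]$, consider the data trees with tag $j$ and value different from $Y$. Such trees exist, since the values $\emptyset$ and $\{1\}$ both occur with every tag. Choose a finite nonempty set $D(j,Y)$ of them, such that every occurrence holding at some such tree holds at a member of $D(j,Y)$.

Define random trees $T_h^i$ with tag $i$. The tree $T_0^i$ is a fixed leaf. For $h\ge1$, draw independent trees $T_{h-1}^1,\dots,T_{h-1}^N$ and put $y(j)=\mathrm{val}(T_{h-1}^j)$. For $X\subseteq[N]$, let $t(X)$ have a root with tag $i$, key $y$, and the following children:

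- the trees $T_{h-1}^j$ for $j\in X$;
- all members of $D(j,y(j))$, for all $j\in[N]$.

Then $\mathrm{val}(t(X))=X$. Set $T_h^i=t(X)$ for an independent, uniformly random $X$.

**Claim.** If the syntax tree of an occurrence $\theta$ has height less than $h$, then the probability that some occurrence within $\theta$, including $\theta$ itself, certifies $T_h^i$ is at most $1/8$.

We use induction on $\theta$. Let $G$ be the set of those $j$ for which no proper suboccurrence of $\theta$ certifies $T_{h-1}^j$. Since $\theta$ has at most two immediate suboccurrences, each $j$ lies outside $G$ with probability at most $1/4$. These events are independent, so Chebyshev's inequality gives
$$\Pr(|G|<N/2)\le 4/N\le1/16 .$$

Now fix the trees $T_{h-1}^j$ and assume $|G|\ge N/2$. Let $B$ consist of $\theta$ and the binders of its free variables, so that $|B|\le k+1$. Call $X$ *reducible* if there is $X'\subsetneq X$ with $X\setminus X'\subseteq G$ such that $t(X)$ and $t(X')$ agree on $B$.

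Suppose that $X$ is reducible and that an occurrence $e$ within $\theta$ certifies $t(X)$. Then $e$ fails at $t(X')$, so Lemma 2 gives a sequence of moves from $e$ to some $\Diamond\chi$. This sequence avoids $B$. It therefore stays within $\theta$, since a move can leave $\theta$ only for a binder in $B$. Thus $\chi$ is a proper suboccurrence of $\theta$.

The occurrence $\Diamond\chi$ holds at $t(X)$ and fails at $t(X')$. Hence $\chi$ holds at $T_{h-1}^j$ for some $j\in X\setminus X'$, and fails throughout $D(j,y(j))$. So $\chi$ certifies $T_{h-1}^j$, which contradicts $j\in G$.

It remains to count the irreducible sets. Fix $X\setminus G$ and the truth values on $B$. The corresponding irreducible sets form an antichain in $2^G$. By Sperner's theorem, an antichain contains at most a fraction $|G|^{-1/2}$ of $2^G$. Thus $X$ is irreducible with probability at most
$$2^{k+1}(N/2)^{-1/2}=1/16 .$$
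This proves the claim.

Taking $\theta=\Psi$, we obtain a tree $u$ with tag 1 that no occurrence certifies. The disjunct of $\Psi$ that is true at $u$ therefore also holds at a tree $u'$ with tag 1 and a different value. Put each of $u,u'$ under a new root with the same label and with key $y(1)=\mathrm{val}(u)$. The resulting trees have values $\{1\}$ and $\emptyset$, and they agree on $\mathrm{cl}(\psi)$ by Lemma 1. ∎

Values are definable on data trees by a simultaneous fixed point with one variable for each value. So no $L_k$ has the full power of the μ-calculus on finite trees. The trees used here have unbounded branching, and the number of atoms depends on $k$.

### 4.2 The Specification

Let $c>1$ with $1/c$ dyadic, and choose a dyadic $\eta$ with $0<\eta<\min(1/c,\,1-1/c)$. Over fresh atoms, choose propositional formulas $\mathit{free}$, $\mathit{gate}$ and $\mathit{data}$ that partition the valuations and have the respective probabilities
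$$1/c-\eta,\qquad 2\eta,\qquad 1-1/c-\eta .$$
We call these the *roles* of states. In data trees, we fix the role atoms so that $\mathit{data}$ holds. Let $g$ be one more atom.

Put $\mathit{wf}=\mathsf{AF}(z\vee\neg\mathit{data})$. Definition 2 extends, by well-founded recursion, to the data states satisfying $\mathit{wf}$ in any structure. States satisfying $z$ count as leaves, and only data successors count as children.

The atoms to be forgotten are $V=\{x_1,\dots,x_N\}$, which record values. Square brackets denote the evident propositional formulas. Define
$$\mathit{Def}=\mathsf{AG}\Big(\mathit{data}\wedge \mathit{wf}\to\bigwedge_{i\in[N]}(x_i\leftrightarrow\neg z\wedge\rho_i)\Big),$$
where
$$\rho_i=\bigvee_{Y\subseteq[N]}\Big([y(i)=Y]\wedge\mathsf{EX}\big(\mathit{data}\wedge[\mathrm{tag}=i]\wedge[\{j:x_j\}=Y]\big)\Big).$$
Further, let
$$\begin{aligned}
\mathit{hit}&=\mathsf{EX}(\mathit{data}\wedge\mathit{wf}\wedge\textstyle\bigvee_i x_i),\\
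\mathit{open}&=\mathit{free}\vee(\mathit{gate}\wedge(g\leftrightarrow\mathit{hit})),\\
\kappa_1&=\mathit{data}\wedge\mathsf{EX}\,\mathsf{EG}(\mathit{open}\wedge\mathsf{EF}\,\mathit{data}),\\
\kappa_{j+1}&=\kappa_1\wedge\mathsf{EX}\,\kappa_j,\\
\varphi_{k,c}&=\mathit{Def}\wedge\mathsf{EF}\,\kappa_7 .
\end{aligned}$$

The coin $g$ makes each gate open with probability exactly $1/2$, whatever the probability of $\mathit{hit}$. A state is therefore open with probability $1/c$, and the open states form a critical random graph. The conjunct $\mathsf{EF}\,\mathit{data}$ excludes the self-loops added at dead ends. A critical graph may still contain a few cycles, and the seven steps of $\kappa_7$ make their effect negligible.

In the *canonical labelling* of a structure, $x_i$ holds exactly at the data states that satisfy $\mathit{wf}$ and whose value contains $i$.

**Lemma 3.** *A pointed structure belongs to $F(\varphi_{k,c},V)$ if and only if it satisfies $\mathsf{EF}\,\kappa_7$ under the canonical labelling.*

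### 4.3 Inapproximability

**Theorem 2 (Inapproximability).** *Let $k\ge1$, and let $c>1$ with $1/c$ dyadic.*

*(i) W.h.p., no state of $K(m,c)$ satisfies $F(\varphi_{k,c},V)$.*

*(ii) For every NC $\psi\in L_k$ of $(\varphi_{k,c},V)$, w.h.p. $\psi$ holds at every state of $K(m,c)$ from which the giant component is reachable.*

The reason for (ii) is as follows. Theorem 1 gives two trees that $\psi$ confuses. A positive fraction of all states are closed gates whose only data successor is a copy of the first tree. Substituting the second tree opens these gates and preserves the truth value of $\psi$. The open states now form a supercritical graph, so the modified structure satisfies the result of forgetting. Soundness then forces $\psi$ to hold.

The formula $\psi$ is fixed while $m$ grows. This is consistent with the bounded construction of Feng et al. (2020), whose output depends on the bound.

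## 5 Necessary and Sufficient Conditions

Let $\Theta$ be a formula, $\Sigma$ a set of atoms, and $q\notin\Sigma$. A formula $\psi$ over $\Sigma$ is a *necessary condition of $q$ on $\Sigma$ under $\Theta$* if $\Theta\models q\to\psi$. It is a *sufficient condition* if $\Theta\models\psi\to q$. Theorem 2 applies even when $\Theta$ determines $q$ completely.

**Corollary 3.** *Let $k,c$ be as in Theorem 2, and start $K(m,c)$ in its giant component. There are a CTL formula $\Theta$, a finite set $\Sigma$ and an atom $q\notin\Sigma$ with the following properties.*

*(i) Every pointed structure can be relabelled outside $\Sigma$ to satisfy $\Theta$, and all such relabellings give $q$ the same initial value.*

*(ii) W.h.p. this value is false, yet each necessary condition of $q$ on $\Sigma$ under $\Theta$ in $L_k$ is true w.h.p.*

*(iii) After replacing $q$ by $\neg q$ in $\Theta$, the value is true w.h.p., yet each sufficient condition in $L_k$ is false w.h.p.*

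*Proof.* Take $\Theta=\mathit{Def}\wedge(q\leftrightarrow\mathsf{EF}\,\kappa_7)$, and let $\Sigma$ consist of its atoms outside $V\cup\{q\}$. The canonical labelling satisfies $\mathit{Def}$, and $\mathit{Def}$ determines the $x_i$ wherever $\kappa_7$ reads them. This gives (i). For $\psi$ over $\Sigma$, we have $\Theta\models q\to\psi$ if and only if $\varphi_{k,c}\models\psi$. So (ii) follows from Lemma 3 and Theorem 2. Negating $q$ and $\psi$ gives (iii). ∎

## 6 An All-or-Nothing Law on Computation Trees

Let $\mathbf T$ have state set $\{0,1\}^*$ and transitions $u\to u0$ and $u\to u1$. An atom $d$ holds at the words ending in 1. Every other atom is an independent fair coin at every node. This is the computation tree of a random system with one input bit.

In this section $d$ is never forgotten, and probabilities refer to the root of $\mathbf T$. The *error* of an NC $\psi$ of $(\varphi,V)$ is $\Pr(\psi)-\Pr(F(\varphi,V))$.

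**Definition 3 (Compositional Fragment).** A set $\mathcal L$ of closed μ-calculus formulas is a *compositional fragment* if:

- it contains the atoms and is closed under Boolean operations;
- every $\psi\in\mathcal L$ belongs to a finite stable subset of $\mathcal L$ that uses only the atoms of $\psi$.

By Lemma 1, each $L_k$ and the whole μ-calculus are examples. So are CTL and PDL, using subformulas and the Fischer–Ladner closure respectively. For CTL\*, use the state subformulas together with the formulas $\mathsf E\theta$, where $\theta$ ranges over Boolean combinations of path subformulas.

Niwiński, Parys and Skrzypczak (2023) proved that every MSO-definable set of labelled infinite binary trees has algebraic probability under the uniform measure. In particular, $\Pr(F(\varphi,V))$ is algebraic. We also need the converse.

**Lemma 4.** *Every algebraic number in $[0,1]$ equals $\Pr(F(\varphi,V))$ for some specification.*

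**Theorem 4 (All or Nothing).** *For every compositional fragment $\mathcal L$, exactly one of the following holds on $\mathbf T$.*

*(i) Every specification has an NC in $\mathcal L$ with error 0.*

*(ii) For some specification, the result of forgetting has probability 0 and every NC in $\mathcal L$ has probability 1.*

Intuitively, suppose that a result of probability $p$ has no NC of error 0. Lemma 4 supplies another result of probability $1-p$. We use the first to open left branches and the second to open right branches. The resulting branching process is critical, while every sound approximation of it in $\mathcal L$ is supercritical.

The whole μ-calculus satisfies (i). The usual branching-time logics do not.

**Proposition 1.** *CTL, CTL\* and PDL satisfy alternative (ii) of Theorem 4.*

## 7 Concluding Remarks

**Summary.** In the random models considered here, sound approximation of forgetting admits no general accuracy guarantee in CTL, CTL\* or PDL. On sparse random Kripke structures whose mean degree $c>1$ has dyadic reciprocal, the same holds for every bounded-variable fragment of the μ-calculus. On fair-coin computation trees, a compositional fragment with any nontrivial guarantee already achieves error 0.

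**Future work.** Our specifications are tuned to the distribution, and we have not determined what happens for other values of $c$. We also leave open on which side of Theorem 4 the fragments $L_k$ lie, since Theorem 1 uses unbounded branching. Finally, our results do not rule out algorithms with two-sided error, or formulas that grow with the number of states. It would be useful to know how fast such formulas must grow.

## A Supplementary Material: Proof Appendix

### Section 3: Notation and Preliminaries

**Proof of Lemma 1.** A play that enters $U$ never leaves it. We may therefore stop the game on entry into $U$ and declare the winner according to the truth value of the current occurrence. The redirection preserves these truth values. The two stopped games thus have the same winners. ∎

### Section 4: Approximate Forgetting in CTL

**Proof of Lemma 2.** Take a winning strategy for the verifier from $e$ at $t$, and one for the refuter from $e$ at $t'$. Play them against each other until a literal or a modality is reached. Every occurrence visited holds at $t$ and fails at $t'$.

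The play is finite, since otherwise both players would win the same infinite sequence of occurrences. It cannot end at a literal, because the roots have the same label. It cannot end at a box, because deleting children preserves true boxes. So it ends at a diamond. ∎

**Proof of Lemma 3.** The canonical labelling satisfies $\mathit{Def}$, which gives the "if" direction.

Conversely, let $(K,s)$ be $V$-bisimilar to a model $(K',s')$ of $\varphi_{k,c}$. By well-founded induction, $\mathit{Def}$ forces the $x_i$ to be canonical at all reachable data states of $K'$ that satisfy $\mathit{wf}$. These are the only states where $\kappa_7$ reads them. By the same induction, $V$-bisimilar data states satisfying $\mathit{wf}$ have equal values. The given bisimulation therefore respects the canonical labellings, and it transfers $\mathsf{EF}\,\kappa_7$ to $(K,s)$. ∎

**Proof of Theorem 2.** All formulas are read under the canonical labelling.

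Condition on the transitions and on all atoms except $g$. This determines $\mathit{hit}$, and the gates are then open independently with probability $1/2$. Consequently, the pairs (role, openness) of the states are independent of one another and of the transitions. Each state is open with probability $1/c$.

*(i)* Let $Z$ be the set of open states from which a cycle of open states is reachable through open states. Added self-loops do not count as cycles. An open dead end does not satisfy $\mathsf{EF}\,\mathit{data}$, so every state satisfying $\mathsf{EG}(\mathit{open}\wedge\mathsf{EF}\,\mathit{data})$ lies in $Z$.

Explore the open states reachable from a given open state. Reveal the openness of a state when it is first met. The exploration is dominated by a branching process with offspring distribution $\mathrm{Bin}(m,1/m)$. This process is critical and dies out almost surely. By the formula of Dwass (1969), its total size is $n$ with probability
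$$\tfrac1n\Pr\big(\mathrm{Bin}(nm,1/m)=n-1\big)=O(n^{-3/2}),$$
uniformly in $m\ge2$. So the exploration finds at least $\ell$ states with probability $O(\ell^{-1/2})$.

If it finds fewer than $\ell$ states and they contain a cycle, then some explored transition leads to a state found earlier. This has probability at most $c\ell^2/m$. Taking $\ell=\lceil m^{2/5}\rceil$ gives $\mathbb E|Z|=O(m^{4/5})$. By Markov's inequality, w.h.p. $|Z|\le m^{5/6}$.

Now condition on the roles, the openness and the transitions leaving open states, and assume $|Z|\le m^{5/6}$. Each data state has a transition into $Z$ with probability at most $r=cm^{-1/6}$. These events are independent of one another and of the transitions between data states.

A state satisfying $\kappa_7$ starts a path of seven data states, each with a transition into $Z$. None of them is a dead end. The expected number of such paths with distinct states is at most $mc^6r^7=O(m^{-1/6})$. If a state repeats, there is a cycle of at most six data states with a transition into $Z$. The expected number of these cycles is $O(r)$. Both bounds tend to 0, and Lemma 3 gives (i).

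*(ii)* Let $t,t'$ be the trees that Theorem 1 gives for $\psi$. Call a gate *ambiguous* if:

- $g$ is false there;
- it has exactly one data successor;
- the part reachable from that successor is a copy of $t$, with respect to the atoms of $\varphi_{k,c}$ and $\psi$ outside $V$.

An ambiguous gate satisfies $\mathit{hit}$ and is therefore closed.

Being ambiguous prescribes a fixed finite tree of transitions and the absence of $O(m)$ other transitions. Its probability thus tends to some $\delta>0$. For two distinct states, the joint probability tends to $\delta^2$. By Chebyshev's inequality, w.h.p. the set $O$ of open or ambiguous states satisfies
$$|O|\ge(1/c+\delta/2)\,m .$$

A *comb* consists of distinct data states $s_1,\dots,s_7$ and distinct free states $u_0,\dots,u_7$, with transitions
$$u_0\to s_1\to\cdots\to s_7\qquad\text{and}\qquad s_j\to u_j\quad(1\le j\le7).$$
A comb is a fixed oriented tree. The same moment calculation shows that w.h.p. there are linearly many pairwise disjoint combs; it suffices to count the isolated ones.

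Reveal all atoms, and all transitions that start or end in a data state. This determines $O$ and the set of all combs. Using only the revealed information, fix a largest family of pairwise disjoint combs.

The transitions inside $O$ are still unrevealed. They form a random digraph of mean degree at least $1+c\delta/2-o(1)$. By Karp's theorem, w.h.p. its largest strongly connected component $C$ has linear size. Hence $C$ lies in the giant component of $K(m,c)$. With ties broken at random, symmetry makes $C$ a uniformly random subset of $O$ of its size. So w.h.p. $C$ contains $u_0,\dots,u_7$ for some comb in the fixed family.

Assume that all these events occur. Add a fresh copy of $t'$, and redirect the data transition of every ambiguous gate to its root. Call the resulting structure $K'$. Apply Lemma 1, with $U$ the union of the copies of $t$ and the new copy of $t'$. It shows that $\psi$ has the same truth value in $K'$ as in $K(m,c)$ at every old state.

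In $K'$, the formerly ambiguous gates satisfy neither $\mathit{hit}$ nor $g$, so all states of $O$ are open. Every state of $C$ reaches the data state $s_1$. Thus every state of $C$ satisfies $\mathsf{EG}(\mathit{open}\wedge\mathsf{EF}\,\mathit{data})$, and $s_1$ satisfies $\kappa_7$.

Finally, let $s$ reach the giant component. A path from $s$ to $u_0$ never enters a copy of $t$, so it survives in $K'$. Hence $(K',s)$, with its canonical labelling, satisfies $\varphi_{k,c}$ and therefore $\psi$. So $\psi$ holds at $s$ in $K(m,c)$. ∎

### Section 6: An All-or-Nothing Law on Computation Trees

**Proof of Lemma 4.** Dyadic numbers are probabilities of propositional formulas. Let $\alpha$ be algebraic and not dyadic. Choose an interval $[a,a+2^{-j}]\subseteq[0,1]$ with dyadic endpoints that contains $\alpha$ and no other root of its minimal polynomial. Write $\alpha=a+2^{-j}\beta$. Then $\beta$ is the only root in $[0,1]$ of a rational polynomial $P$ with $P(0)>0>P(1)$.

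Choose a power of two $n\ge\max(2,\deg P)$. After multiplying $P$ by a positive integer, we can write
$$P(v)=\sum_{i=0}^n e_i\binom ni v^i(1-v)^{n-i}$$
with integers $e_i$, where $e_0>0>e_n$. For a small dyadic $\varepsilon>0$, the dyadic numbers $b_i=i/n+\varepsilon e_i$ satisfy $0\le b_0\le\dots\le b_n\le1$. Choose propositional formulas $\gamma_0\models\gamma_1\models\dots\models\gamma_n$, not mentioning $d$, with these probabilities.

The $n$ nodes at depth $\log_2n$ can be addressed using $\mathsf{EX}$ and $d$. So there is a CTL formula $\Phi(x)$, positive in $x$, which says on binary trees:

> For some $i$, $\gamma_i$ holds here and at least $i$ of these $n$ nodes satisfy $x$.

Let $\xi=x\wedge\mathsf{AG}(x\to\Phi(x))$. Forgetting $x$ from $\xi$ gives $\nu x.\Phi(x)$. On binary trees, this is the decreasing intersection of the iterates $\Phi^h(\top)$. By independence of disjoint subtrees, their probabilities are obtained by iterating
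$$v\mapsto\sum_{i=0}^n b_i\binom ni v^i(1-v)^{n-i}=v+\varepsilon P(v).$$
The limit is a root of $P$ in $[0,1]$, and so equals $\beta$.

Finally, take mutually exclusive propositional formulas $\lambda,\lambda'$ over fresh atoms, with probabilities $a$ and $2^{-j}$. Forgetting $x$ from $\lambda\vee(\lambda'\wedge\xi)$ gives probability $\alpha$. ∎

**Proof of Theorem 4.** The two alternatives exclude each other. Suppose that (i) fails for $(\varphi_0,V_0)$, and put $p=\Pr(F(\varphi_0,V_0))$. Then $p<1$, since otherwise $\top$ would have error 0.

*Case $p>0$.* Since $p$ is algebraic, Lemma 4 gives a specification $(\varphi_1,V_1)$ whose result has probability $1-p$. Take its atoms other than $d$ to be fresh, and take one more fresh atom $w$. Let $V=V_0\cup V_1\cup\{w\}$ and
$$\begin{aligned}
\zeta&=(\neg d\wedge\mathsf{EX}(\neg d\wedge\varphi_0))\vee(d\wedge\mathsf{EX}(\neg d\wedge\varphi_1)),\\
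\varphi&=\mathsf{EF}w\wedge\mathsf{AG}\big(w\to\mathsf{EX}(\zeta\wedge\mathsf{EX}(d\wedge w))\big).
\end{aligned}$$

For a node $u$ of $\mathbf T$ and $b\in\{0,1\}$, call the step from $u$ to $ub1$ *open* if the subtree at $ub0$ lies in $F(\varphi_b,V_b)$. If $\mathbf T\in F(\varphi,V)$, then following the $w$-states through the bisimulation gives an infinite path of open steps.

The open steps from a given node form a branching process, since different steps inspect disjoint subtrees. Its offspring number is a sum of independent Bernoulli variables with parameters $p$ and $1-p$. This number has mean 1 and is not constant, so the process dies out almost surely. There are countably many starting nodes. Hence $\Pr(F(\varphi,V))=0$.

Now let $\psi\in\mathcal L$ be an NC of $(\varphi,V)$, and let $\Gamma\ni\psi$ be a stable set as in Definition 3. A *$\Gamma$-type* is a complete Boolean combination of members of $\Gamma$. Let $\psi_b$ be the disjunction of $d$ and all $\Gamma$-types of models of $\varphi_b\wedge\neg d$. Then $\psi_b\in\mathcal L$ is an NC of $(\varphi_b,V_b)$. Therefore
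$$\Pr(\psi_0)>p,\qquad\Pr(\psi_1)\ge1-p .$$

Call the step from $u$ to $ub1$ *possible* if the subtree at $ub0$ satisfies $\psi_b$. The possible steps form a supercritical branching process, which survives with positive probability. Since $\mathbf T$ has infinitely many disjoint subtrees, almost surely it contains an infinite path of possible steps.

Along such a path, replace each subtree at $ub0$ by a model of $\varphi_b\wedge\neg d$ with the same $\Gamma$-type. Make $w$ true exactly at the starting nodes $u$ of the steps of the path. The resulting structure satisfies $\varphi$, and hence $\psi$. By stability, $\mathbf T$ satisfies $\psi$. Thus $\Pr(\psi)=1$.

*Case $p=0$.* Take $\varphi=\mathsf{EF}(\neg d\wedge\varphi_0)$ and $V=V_0$. Its result has probability 0, by a countable union bound. Given an NC $\psi\in\mathcal L$, define $\psi_0$ as above. Then $\Pr(\psi_0)>0$, so almost surely some subtree at a node $1^n0$ satisfies $\psi_0$. Replacing that subtree as above shows that $\mathbf T$ satisfies $\psi$. ∎

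**Proof of Proposition 1.** By Theorem 4, it suffices to find a specification without an NC of error 0. Cut a binary tree at the first $z$-node of each path. Let *Even* say that the remaining tree is finite and has an even number of leaves. By induction on the remaining tree, *Even* is the result, on binary trees, of forgetting $x$ from
$$\neg x\wedge\mathsf A\Big[\big(\neg z\wedge(x\leftrightarrow(\mathsf{EX}(\neg d\wedge x)\oplus\mathsf{EX}(d\wedge x)))\big)\ \mathsf U\ (z\wedge x)\Big].$$

Let $\psi$ be an NC in CTL, CTL\* or PDL. It can be built from atoms using Boolean operations and quantifiers $\mathsf E\mathcal W$. Here $\mathcal W$ is a nondeterministic Büchi word automaton that reads, along a path, the truth values of previously built formulas. List these automata as $\mathcal W_1,\dots,\mathcal W_n$, inner ones first.

For a labelled binary tree $t$, let $v_j(t)$ be the set of pairs $(b,r)$ such that $\mathcal W_j$ accepts some path from its state $r$ when $d$ has value $b$ at the root. The *$j$-type* of $t$ consists of $v_1(t),\dots,v_j(t)$ and the root label on $z$ and the atoms of $\psi$ other than $d$.

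A $j$-type is determined by the root label and the $j$-types of the two subtrees $t_0,t_1$. Once these are fixed,
$$v_{j+1}(t)=M_0(v_{j+1}(t_0))\cup M_1(v_{j+1}(t_1)),$$
where $M_0$ and $M_1$ are fixed maps that preserve unions.

Fix an $n$-type $\sigma$ of positive probability with $z$ true at the root, and a tree of that type. A *term* is a finite full binary tree with a fixed non-$z$ label at its inner nodes and this fixed tree at each leaf.

We claim that for every $j\le n$ there are terms $s,s'$ with the same $j$-type whose leaf counts have different parities. For $j=0$, take terms with two and three leaves.

For the induction step, take a complete binary tree of depth $h$ and fill each of its $2^h$ bottom positions with $s$ or $s'$. The $j$-types above these positions do not depend on the filling. The value of $v_{j+1}$ at the root is therefore
$$\bigcup_u M_u\big(v_{j+1}(\text{term at }u)\big),$$
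where the maps $M_u$ do not depend on the filling. They belong to a finite set that is independent of $h$. For large $h$, three positions have the same map. Fill these with $(s,s,s')$ in one term and $(s,s',s')$ in another, and fill all other positions with $s$. The two terms have the same $(j+1)$-type and different parities. This proves the claim.

For $j=n$, let $s$ be the even term and $s'$ the odd one. Then $s$ satisfies $\psi$. With positive probability, $\mathbf T$ begins with the inner nodes of $s'$, on the relevant atoms, and has subtrees of type $\sigma$ at the leaves of $s'$. Such a tree has the $n$-type of $s$, so it satisfies $\psi$. It does not satisfy *Even*. Hence $\psi$ has positive error. ∎
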